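\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathcal W}
\newcommand{\N}{\mathcal N}
\newcommand{\Ptw}{P_{\leftrightarrow}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}

\title{Public feedback can break the strong converse\\
for quantum wiretap channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
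We show that the strong converse can fail for secret-key agreement with
public discussion over a finite-dimensional memoryless quantum wiretap
channel. For every $\varepsilon\in(0,1)$ we construct a channel over which
one public message from the receiver yields, at every blocklength, a key of
squared fidelity at least $1-\varepsilon$ at a fixed rate strictly above the
two-way assisted capacity. The same family of channels shows that this
capacity is discontinuous in fixed dimension, and that a single ebit, shared
once, can raise it by an arbitrarily large number of bits per channel use.
The corresponding statements hold for key distillation from independent
copies of a tripartite mixed state. In all our examples the eavesdropper
receives only part of the environment; the case in which she receives all
of it is not settled here.
\end{abstract}

\section{Introduction}\label{sec:introduction}
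In secret-key agreement, Alice and Bob use a noisy channel and an
authenticated public discussion to produce a common key unknown to Eve
\cite{Maurer,AC,DW,CEHHOR}. We study this task for a finite-dimensional
memoryless wiretap channel $\W:A\to BE$, which delivers $B$ to Bob and $E$
to Eve. As in \cite{CHT}, the joint channel is arbitrary, so part of its
environment may be seen by nobody.

In an $(n,M)$ \emph{protocol} $\mathcal P$, Alice and Bob begin with a
product state and use $\W$ a total of $n$ times. Before, between and after
these uses they apply local instruments to finite-dimensional memories and
exchange finitely many public messages. There is no bound on the number or
length of these messages. We write $T$ for the transcript. At the end they
output keys $K_A,K_B\in\{1,\ldots,M\}$. The squared fidelity of the
protocol is
\begin{equation}
 F(\mathcal P;\W):=\max_{\sigma_{E^nT}}
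 F(\rho_{K_AK_BE^nT},\kappa_{K_AK_B}\otimes\sigma_{E^nT}),
 \qquad \kappa=\frac1M\sum_{m=1}^M\ket{mm}\bra{mm},
 \label{eq:fidelity}
\end{equation}
where $\rho$ is the final state and
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

For $0<\varepsilon<1$, let $\Ptw^\varepsilon(\W)$ be the supremum of the
rates $R$ such that, for all large $n$, some $(n,M)$ protocol has
$\log M\ge nR$ and squared fidelity at least $1-\varepsilon$. The
\emph{two-way assisted secret-key capacity} is
\begin{equation}
 \Ptw(\W):=\inf_{0<\varepsilon<1}\Ptw^\varepsilon(\W).
\end{equation}
The \emph{strong converse} is the statement that the optimal fidelity
vanishes at all rates above $\Ptw(\W)$. It implies that
$\Ptw^\varepsilon(\W)$ does not depend on $\varepsilon$.

Without public discussion this question has been answered. Cheng, Hirche and
Tomamichel \cite{CHT} proved an exponential strong converse for every
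finite-dimensional wiretap channel and found its exact exponent. Exponential
strong converses for unassisted private communication were also obtained by
Beigi and Tomamichel \cite{BT} and, for degradable channels, by Wilde
\cite{Wilde}. Unassisted classical and quantum communication are treated in
\cite{CT,BT}. With public discussion, the strong converse is known for
degraded classical wiretap channels \cite{HTW} and for particular quantum
channels, such as erasure and dephasing channels \cite{WTB}. Strong converses
are known to fail for channels with memory \cite{DM} and under mean-energy
constraints \cite{FMLG,Pirandola}. We know of no earlier failure for key
agreement over an unconstrained, finite-dimensional, memoryless
point-to-point channel.

A related question concerns continuity. Leung and Smith \cite{LS} proved that
the unassisted capacities are continuous. When Eve holds the whole
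environment, Singh and Wilde \cite{SW}, building on \cite{SS}, proved that
$\Ptw$ is continuous at every channel of positive two-way assisted quantum
capacity. In the same setting, Liu, Yu and Qiao \cite{LYQ} showed that one
classical bit \emph{per copy} of a state can unlock an arbitrarily large
amount of key.

We show that the theorem of \cite{CHT} has no analogue with public discussion:
for every $\varepsilon\in(0,1)$ there is a wiretap channel with
$\Ptw^\varepsilon(\W)>\Ptw(\W)$. The protocol that exceeds the capacity uses
only one public message, from Bob to Alice. The capacity is discontinuous at
these channels, and for some of them it increases when the parties are given
one ebit \emph{in total}. Eve does not hold the whole environment of our
channels, and the construction depends on this.

Each use of the channel draws a random label, which Bob must identify in order
to choose a harmless public message. We prove that every protocol misses each
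label with probability bounded away from zero, and that this lowers the
capacity. Nevertheless, Bob can identify all $n$ labels at once with a high
probability that does not depend on $n$. Correlating the outcomes of
independent quantum tests in this way is known as hedging \cite{MW}. Akibue and
Kato \cite{AK} showed earlier that parallel repetition fails for state
discrimination by local operations and classical communication (LOCC). In
their example the whole string is identified with probability tending to one,
whereas we need an error that persists at every position. The role of a small
entangled resource in our construction is related to the gap between
factorizable and mixed-unitary dephasing channels \cite{HM} and to catalytic
state merging \cite{YM}. Our converse uses the comparison with conditionally
independent laws from \cite{TW} and the entropy method for counting paths
(see \cite{KR}). It is guided by the fact that key agreement from incidence
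graphs requires much communication \cite{GR}.

Section~\ref{sec:main} defines the channels and states the results.
Section~\ref{sec:labels} analyses the labels. Sections~\ref{sec:converse}
and~\ref{sec:achievability} prove the converse and achievability bounds, and
Section~\ref{sec:states} treats states. Appendix~\ref{sec:general} limits the
size of the failure for an arbitrary channel.

\section{Main results and discussion}\label{sec:main}
We first define a family of channels indexed by a prime $d$ and a power of two
$L$, and then compare its rates at vanishing and at fixed error. Logarithms are
taken to base $e$.

\subsection{The channels}
Each channel has a quantum part, which carries the label, and a classical part,
which carries the key.

\paragraph{The quantum part.}
Let $G\subset SU(d)$ be the group of Clifford unitaries of determinant one. We
use the following standard facts for prime $d$ (see \cite{GAE,Gross}).
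\begin{enumerate}
\item[(C1)] The group has order $d^4(d^2-1)\le d^6$ and contains a traceless
element, namely a multiple of the cyclic shift.
\item[(C2)] It acts irreducibly on $\mathbb C^d$, and $g\otimes g$ acts
irreducibly on each of the symmetric and antisymmetric subspaces of
$\mathbb C^d\otimes\mathbb C^d$.
\item[(C3)] Up to phases, the orbit of $\ket0$ is the union of $d+1$ mutually
unbiased bases, one of which is the computational basis.
\end{enumerate}
Write $\E_g$ for the uniform average over $G$. The input system $A_1$ is the
$d^2$-dimensional Hilbert space of functions
\begin{equation}
 v(g)=\Tr(ag),\quad a\in\mathbb C^{d\times d},
 \qquad\text{with norm}\qquad \|v\|^2=\E_g|v(g)|^2.
\end{equation}
The output system $B_1$ has orthonormal basis $\{\ket g\}_{g\in G}$. Fix a
bijection $\iota$ from $G$ to the label set $\mathbb Z_{|G|}$. For each label
$\theta$, put $\chi_\theta(g)=e^{2\pi i\theta\iota(g)/|G|}$ and define an
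isometry and the associated channel by
\begin{equation}
 J_\theta v=\frac1{\sqrt{|G|}}\sum_g\chi_\theta(g)v(g)\ket g,
 \qquad \N_\theta(\rho)=J_\theta\rho J_\theta^\dagger.
 \label{eq:quantum-part}
\end{equation}
The uniform average over the labels is a measurement channel:
\begin{equation}
 \overline\N(\rho)=\sum_g\bra gJ_0\rho J_0^\dagger\ket g\,\ket g\bra g.
 \label{eq:average}
\end{equation}
The label is easiest to read when $|v|$ is nearly constant. We therefore define
\begin{equation}
 \mu_d:=\max_{v\in A_1,\ \|v\|=1}\E_g|v(g)|,
 \qquad \varepsilon_d:=1-\mu_d^2.
 \label{eq:mu}
\end{equation}

\begin{lemma}\label{lem:flatness}
For every prime $d$, we have
$\dfrac1{12d^2}\le\varepsilon_d\le\dfrac2{d+1}$.
\end{lemma}
The proof is in Section~\ref{sec:flatness}.

\paragraph{The classical part.}
Let $\F$ be the field with $q=128$ elements. It has characteristic two, and
$\xi\mapsto\xi^3$ is a bijection of $\F$ because $3\nmid127$. For
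$x=(x[0],x[1])\in\F^2$ and $\xi\in\F$, put
\begin{equation}
 y=x+(\xi,\xi^3),\qquad z^0=x+(\xi,0),\qquad z^1=x+(0,\xi^3).
 \label{eq:rectangle}
\end{equation}
These four points are the corners of a rectangle. The corner $z^c$ agrees with
$y$ in coordinate $c$ and with $x$ in coordinate $1-c$. For $c\in\{0,1\}$, the
\emph{rectangle channel} $\mathcal R_c$ measures its input in a basis indexed
by $x\in\F^2$, draws $\xi$ uniformly, and gives $y$ to Bob and $z^c$ to Eve.

Let $L\ge|G|$ be a power of two. Assign to the labels distinct words
$c(\theta)\in\{0,1\}^L$ of the Hadamard code. Any two of them differ in exactly
$L/2$ positions.

\begin{definition}\label{def:channel}
For $0\le\delta\le1$, let
$\pi_\delta(\theta)=(1-\delta)/|G|+\delta\mathbf1\{\theta=0\}$ and
\begin{equation}
 \W_\delta:=\sum_\theta\pi_\delta(\theta)\;
 \N_\theta\otimes\mathcal R_{c_1(\theta)}\otimes\cdots\otimes
 \mathcal R_{c_L(\theta)}\otimes\ket\theta\bra\theta.
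\end{equation}
Bob receives $B_1$ and the $L$ points $y$. Eve receives the label and her $L$
corners. We put $R_L:=L\log q$.
\end{definition}

Our counterexample is $\W_0$, for which the label is uniform. Its marginals to
Bob and to Eve are both measurement channels. In particular, Alice and Bob
cannot become entangled by using it.

\subsection{Failure of the strong converse}
The first result bounds the rate of every adaptive protocol whose error
vanishes.

\begin{theorem}[Capacity bound]\label{thm:converse}
For every prime $d$ and every power of two $L\ge|G|$,
\begin{equation}
 \Ptw(\W_0)\le\Bigl(1-\frac{\varepsilon_d}{40}\Bigr)R_L+30\log d.
 \label{eq:capacity-bound}
\end{equation}
\end{theorem}

This follows from Proposition~\ref{prop:finite}. At the fixed error
$\varepsilon_d$, however, the full rate $R_L$ is achievable.

\begin{theorem}[One feedback message]\label{thm:achievability}
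For the same $d,L$ and every $n\ge1$, there is an $(n,M)$ protocol for $\W_0$
with
\begin{equation}
 \log M=nR_L,\qquad F(\mathcal P;\W_0)\ge1-\varepsilon_d.
\end{equation}
Its only public communication is one message from Bob after the last channel
use, and $K_A=K_B$ holds with certainty.
\end{theorem}

Section~\ref{sec:protocol} gives the protocol. Our main result combines the two
bounds.

\begin{theorem}[Failure of the strong converse]\label{thm:main}
For every $\varepsilon\in(0,1)$ and $\Delta>0$, there is a finite-dimensional
wiretap channel $\W:A\to BE$ such that
\begin{equation}
 \Ptw^\varepsilon(\W)\ge\Ptw(\W)+\Delta.
\end{equation}
\end{theorem}

Indeed, choose a prime $d$ with $2/(d+1)\le\varepsilon$. By
Lemma~\ref{lem:flatness}, $0<\varepsilon_d\le\varepsilon$. Then choose $L$ with
$\varepsilon_dR_L/40\ge\Delta+30\log d$, and take $\W=\W_0$.

The message from Bob is necessary. If only Alice speaks, conditioning on her
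transcript leaves an unassisted key-generation code, and \eqref{eq:fidelity} is
the average of the fidelities of these codes. The exponential strong converse
of \cite[Corollaries~5.3 and~6.10]{CHT} then applies.

\subsection{One ebit and discontinuity}
The error in Theorem~\ref{thm:achievability} is removed by an amount of
entanglement that does not grow with the blocklength. Any positive bias
$\delta$ lets the channel supply it.

\begin{theorem}\label{thm:ebit}
Let $d$ be a prime and $L\ge|G|$ a power of two.
\begin{enumerate}
\item[(a)] Suppose that Alice and Bob initially share one maximally entangled
state of Schmidt rank $d$. For every $n\ge1$ and $0\le\delta\le1$, they can
obtain a perfect key with $\log M=nR_L$ from $n$ uses of $\W_\delta$ and public
discussion.
\item[(b)] Without initial entanglement, $\Ptw(\W_\delta)\ge R_L$ for every
$0<\delta\le1$.
\end{enumerate}
\end{theorem}

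Take $d=2$ and compare with \eqref{eq:capacity-bound}. Part~(a) shows that one
ebit raises the capacity of $\W_0$ by at least $R_L/1920-30\log2$, which is
unbounded in $L$. The channels $\W_\delta$ act between the same systems and
satisfy $\|\W_\delta-\W_0\|_\diamond\le2\delta$. Part~(b) therefore shows that,
for large $L$, the capacity $\Ptw$ is discontinuous at $\W_0$.

\subsection{Key distillation from states and other error criteria}
For a tripartite state $\rho_{ABE}$, define $K_D^\varepsilon(\rho)$ and
$K_D(\rho)$ as above, with $n$ copies of $\rho$ in place of $n$ channel uses
\cite{CEHHOR}. Eve holds $E^n$ and the transcript. Our results do not depend on
Alice's freedom to choose a channel input.

\begin{corollary}\label{cor:states}
For every $\varepsilon\in(0,1)$ and $\Delta>0$, there are finite-dimensional
mixed states $\rho_0,\rho_1$ on $ABE$ such that
$K_D^\varepsilon(\rho_0)\ge K_D(\rho_0)+\Delta$ and
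\begin{equation}
 K_D\bigl((1-\delta)\rho_0+\delta\rho_1\bigr)\ge K_D(\rho_0)+\Delta
 \qquad\text{for all }0<\delta\le1.
\end{equation}
There is also a finite-dimensional tripartite mixed state whose distillable key
rises by at least $\Delta$ when the parties are given one ebit in total.
\end{corollary}

The choice of fidelity is immaterial. Fidelity and trace distance define the
same capacity, and the output in Theorem~\ref{thm:achievability} is within
trace distance $\varepsilon_d$ of an ideal key by \eqref{eq:domination}. Since
that protocol has no decoding error, it also serves when reliability and
secrecy are required separately.

At error $\varepsilon=\varepsilon_d$, the guaranteed relative gap
$(\Ptw^\varepsilon-\Ptw)/\Ptw^\varepsilon$ approaches $\varepsilon/40$ as
$L\to\infty$. Proposition~\ref{prop:general} shows that no channel has a
relative gap above $3\varepsilon$. Along the sequence $\varepsilon_d\to0$, the
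failure thus has the largest possible order.

\section{The labels and their properties}\label{sec:labels}
We show that all $n$ labels can be identified with probability $\mu_d^2$, while
no single label can be identified with probability above $\mu_d$.

\subsection{Bounds on the error parameter}\label{sec:flatness}
\begin{proof}[Proof of Lemma~\ref{lem:flatness}]
Let $v(g)=\Tr(ag)$ have norm one. Schur orthogonality gives $\|a\|_2^2=d$, so
$|v(g)|\le d$ by Cauchy--Schwarz. Let $a_\pm$ be the restrictions of
$a\otimes a$ to the symmetric and antisymmetric subspaces, which have
dimensions $d_\pm=d(d\pm1)/2$. Since $v(g)^2=\Tr[(a\otimes a)(g\otimes g)]$,
fact~(C2) and Schur orthogonality give
\begin{equation}
 \E_g|v|^4=\frac{\|a_+\|_2^2}{d_+}+\frac{\|a_-\|_2^2}{d_-}
 \ge\frac{\|a\|_2^4}{d_+}=\frac{2d}{d+1}\ge\frac43.
\end{equation}
Squaring is $2d$-Lipschitz on $[0,d]$. Hence
\begin{equation}
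 \frac13\le\operatorname{Var}|v|^2\le4d^2\operatorname{Var}|v|
 =4d^2\bigl[1-(\E_g|v|)^2\bigr],
\end{equation}
which proves the lower bound.

For the upper bound, take $v(g)=\sqrt d\,\bra0g\ket0$. By (C3), $|v(g)|=1$ with
probability $d/(d+1)$. Thus $\mu_d\ge d/(d+1)$ and
$\varepsilon_d\le2(1-\mu_d)\le2/(d+1)$.
\end{proof}

\subsection{Identifying all labels}
We regard $A_1^{\otimes n}$ as the space of functions on $G^n$ that belong to
$A_1$ in each variable. A vector of $A_1^{\otimes n}\otimes A'$ is such a
function with values in $A'$.

\begin{lemma}\label{lem:all}
Suppose that Alice uses $\N_{\theta_1}\otimes\cdots\otimes\N_{\theta_n}$ once,
and that neither party knows the labels.
\begin{enumerate}
\item[(a)] There are an input state and a measurement for Bob that return
$\theta^n$ with probability $\mu_d^2$, for every $\theta^n$.
\item[(b)] If Alice can also send Bob one noiseless $d$-dimensional system,
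he can identify $\theta^n$ with certainty.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\chi_{\theta^n}(g^n)=\prod_i\chi_{\theta_i}(g_i)$. The vectors
\begin{equation}
 \ket{f_{\theta^n}}=|G|^{-n/2}\sum_{g^n}\chi_{\theta^n}(g^n)\ket{g^n}
 \label{eq:fourier}
\end{equation}
form an orthonormal basis of $B_1^{\otimes n}$.

For (a), let $v$ attain the maximum in \eqref{eq:mu}. Alice sends the function
$g^n\mapsto v(g_1g_2\cdots g_n)$. It is linear in each matrix $g_i$, so it lies
in $A_1^{\otimes n}$. It has norm one because a product of independent uniform
elements of $G$ is uniform. Bob receives
\begin{equation}
 |G|^{-n/2}\sum_{g^n}\chi_{\theta^n}(g^n)\,v(g_1\cdots g_n)\ket{g^n}.
\end{equation}
He applies a diagonal unitary that replaces $v$ by $|v|$, and measures in the
basis \eqref{eq:fourier}. The amplitude of the correct outcome is
$\E_{g^n}|v(g_1\cdots g_n)|=\mu_d$.

For (b), Alice prepares the unit vector $g^n\mapsto g_1\cdots g_n\ket0$ of
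$A_1^{\otimes n}\otimes\mathbb C^d$ and sends the last factor noiselessly. Bob
applies the unitary $\sum_{g^n}\ket{g^n}\bra{g^n}\otimes(g_1\cdots g_n)^{-1}$
and obtains $\ket{f_{\theta^n}}\ket0$.
\end{proof}

\subsection{Identifying one label}
The next bound allows Alice to keep a quantum memory entangled with her inputs
and to measure it after hearing from Bob.

\begin{lemma}\label{lem:one}
Let $\Theta_1,\ldots,\Theta_n$ be independent uniform labels, hidden from Alice
and Bob. Suppose that the parties start from a separable state independent of
the labels, and use $\N_{\Theta_1},\ldots,\N_{\Theta_n}$ once each, interleaved
with finitely many rounds of LOCC. Let $\Omega$ be their pooled classical data
at the end. For every $i$, any estimate of $\Theta_i$ computed from $\Omega$,
possibly at random, is correct with probability at most $\mu_d$.
\end{lemma}
\begin{proof}
Average over the labels other than $\Theta_i$. By \eqref{eq:average}, each of
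the other channel uses becomes a measurement by Alice followed by a classical
message. Everything except the $i$th use is then an LOCC operation.

The state just before the $i$th use is consequently a mixture of pure product
states. It suffices to treat one of them, and we may regard Bob's factor as a
local ancilla. Let $\psi\in A'\otimes A_1$ be Alice's factor, where $A'$ is her
memory. The rest of the process is an LOCC measurement on $A'B_1$. After
refinement, its effects are $\ket{r_m}\bra{r_m}\otimes\ket{b_m}\bra{b_m}$ for
unnormalized vectors $r_m,b_m$, and the outcome $m$ determines the estimate
$\theta(m)$.

Put $v_m=(\bra{r_m}\otimes I)\psi\in A_1$ and $b_m(g)=\langle g|b_m\rangle$. By
\eqref{eq:quantum-part}, the success probability is
\begin{equation}
 \frac1{|G|}\sum_m\bigl|\bra{b_m}J_{\theta(m)}v_m\bigr|^2
 \le\sum_m\bigl(\E_g|v_m||b_m|\bigr)^2.
 \label{eq:success}
\end{equation}
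The effects sum to the identity. Evaluating their sum on the states
$(\mathrm{id}\otimes\overline\N)(\ket\psi\bra\psi)$ and
$\psi_{A'}\otimes I/|G|$ gives, respectively,
\begin{equation}
 \sum_m\E_g|v_m|^2|b_m|^2=1,\qquad
 \sum_m\|v_m\|^2\,\E_g|b_m|^2=1.
 \label{eq:normalizations}
\end{equation}
For nonzero $v\in A_1$ and any function $b$, Cauchy--Schwarz gives
\begin{equation}
 \bigl(\E_g|v||b|\bigr)^2
 \le\E_g\!\left[\frac{2|v|^2}{|v|^2+\|v\|^2}\right]
 \E_g\!\left[\frac{|v|^2+\|v\|^2}{2}\,|b|^2\right].
\end{equation}
Since $|v|^2+\|v\|^2\ge2|v|\,\|v\|$, the first factor is at most
$\E_g|v|/\|v\|\le\mu_d$. By \eqref{eq:normalizations}, the second factors for
the pairs $(v_m,b_m)$ sum to one. Hence \eqref{eq:success} is at most $\mu_d$.
\end{proof}

\section{Converse bound}\label{sec:converse}
We prove the following finite-blocklength form of Theorem~\ref{thm:converse}.

\begin{proposition}\label{prop:finite}
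Let $0\le\eta\le1$. Every $(n,M)$ protocol with
$F(\mathcal P;\W_0)\ge1-\eta^2$ satisfies
\begin{equation}
 (1-3\eta)\log M\le
 n\Bigl[\Bigl(1-\frac{\varepsilon_d}{40}\Bigr)R_L+30\log d\Bigr]+3\log2.
 \label{eq:finite}
\end{equation}
\end{proposition}

Dividing by $n$, and letting $n\to\infty$ and then $\eta\searrow0$, gives the
theorem. The proof has three steps:
\begin{enumerate}
\item We establish an entropy inequality for opposite corners of the rectangles
\eqref{eq:rectangle}.
\item We resample the labels from their distribution given the data of Alice
and Bob. This defines a second eavesdropper from whom the key is equally well
hidden. By Lemma~\ref{lem:one}, the two eavesdroppers hold opposite corners of
a positive fraction of the rectangles.
\item On these rectangles we apply the entropy inequality to the two
eavesdroppers and to Alice and Bob. Together, the resulting bounds force a loss
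of key.
\end{enumerate}
All entropies in this section are Shannon entropies.

\subsection{An entropy inequality for opposite corners}
\begin{lemma}\label{lem:path}
Let $W$ be a finite random variable and let $S$ be a finite index set
determined by $W$. Let $U,V\in(\F^2)^S$ be random strings such that
$U_j+V_j\in\{(\xi,\xi^3):\xi\in\F\}$ for all $j\in S$. Then
\begin{equation}
 H(U|VW)+H(V|UW)\le I(U:V|W)+\E|S|\log(3q).
 \label{eq:path}
\end{equation}
\end{lemma}
\begin{proof}
For any $a,b\in\F$, the system
\begin{equation}
 \xi_1+\xi_2+\xi_3=a,\qquad \xi_1^3+\xi_2^3+\xi_3^3=b
 \label{eq:system}
\end{equation}
has at most $3q$ solutions. To see this, fix $\xi_3$ and put $u=a+\xi_3$, so
that $\xi_2=\xi_1+u$. The second equation becomes
$u\xi_1^2+u^2\xi_1+u^3=b+\xi_3^3$. It has at most two solutions for each of the
$q-1$ nonzero values of $u$, and at most $q$ solutions for $u=0$.

It suffices to prove \eqref{eq:path} for a fixed value of $W$. Given $(U,V)$,
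draw $U'$ from $P_{U|V}(\cdot|V)$ and, independently, $V'$ from
$P_{V|U}(\cdot|U)$. Then
\begin{equation}
 H(U'VUV')=H(UV)+H(U|V)+H(V|U).
\end{equation}
In position $j$, the three steps of the path $U'_j,V_j,U_j,V'_j$ give a solution
of \eqref{eq:system} with $(a,b)=U'_j+V'_j$. The endpoints and this solution
determine the path. Since $U'$ and $V'$ have the laws of $U$ and $V$,
\begin{equation}
 H(U'VUV')\le H(U)+H(V)+|S|\log(3q).
\end{equation}
Comparing the last two displays proves the claim.
\end{proof}

\subsection{A second eavesdropper}
Fix a protocol for $\W_0$. We first reduce to the case in which the inputs of
the rectangle channels are independent and uniform.

A rectangle channel begins by measuring its input, so Alice may perform this
measurement herself. Having obtained $x$, she instead sends a fresh uniform
point $X$ and announces $x+X$. Bob adds the announcement to his output and
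continues as before. The announcement is uniform and independent of everything
in the original protocol. Given the announcement, Eve's new and original
outputs determine each other. The fidelity is therefore unchanged.

Index the rectangles by pairs $j=(i,l)$ with $1\le i\le n$ and $1\le l\le L$.
We may now suppose that all inputs $X=(X_j)$ and outputs $Y=(Y_j)$ are drawn in
advance, independently of the labels $\Theta=(\Theta_i)$. The protocol is then
a process of the kind considered in Lemma~\ref{lem:one}. For a label string
$\theta$, let $Z^\theta$ be the string of corners that it selects, which is a
function of $X$, $Y$ and $\theta$. Eve holds $(T,\Theta,Z^\Theta)$.

Put $\Omega=(X,Y,T,K_A,K_B)$. Given $\Omega$, draw $\Theta'$ from
$P_{\Theta|\Omega}$, independently of $\Theta$. Then $(\Omega,\Theta')$ has the
same law as $(\Omega,\Theta)$. Define
\begin{align}
 S&:=\{(i,l):c_l(\Theta_i)\ne c_l(\Theta'_i)\},
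 & C&:=(T,\Theta,\Theta',X_{S^c},Y_{S^c}),\\
 s&:=\E|S|\log q,
 & \gamma&:=\log|G|.
\end{align}
The label $\Theta'_i$ is an estimate of $\Theta_i$ computed from $\Omega$.
Lemma~\ref{lem:one} and the distance of the Hadamard code give
\begin{equation}
 s=\frac{R_L}2\sum_{i=1}^n\Pr\{\Theta_i\ne\Theta'_i\}
 \ge\frac{1-\mu_d}{2}\,nR_L\ge\frac{\varepsilon_d}{4}\,nR_L.
 \label{eq:s-large}
\end{equation}

The set $S$ is correlated with the transcript and the keys. The next lemma
shows that conditioning on it creates only a small amount of additional
dependence between Alice and Bob, bounded independently of $L$.

\begin{lemma}\label{lem:dependence}
With this notation,
\begin{align}
 I(X_SK_A:Y_SK_B|C)&\le s+3n\gamma,\label{eq:dependence}\\
 I(K_A:K_B|CX_SY_S)&\le3n\gamma.\label{eq:residual}
\end{align}
\end{lemma}
\begin{proof}
For a fixed set $S_0$ of rectangles, let $Q_{S_0}$ be the law of $\Omega$ when
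the protocol is run with two changes. For $j\in S_0$, the point $Y_j$ is drawn
uniformly and independently of all other points. The quantum part is replaced
by the channel $\mathcal D(\rho)=(\Tr\rho)I/|G|$.

In the real protocol, $\Omega$ is generated using $\overline\N$. By
\eqref{eq:average}, the map $|G|\mathcal D-\overline\N$ is completely positive.
Moreover, a pair $(X_j,Y_j)$ has probability at most $q^{-3}$ under the real
law, and probability $q^{-4}$ under the independent one. Hence
\begin{equation}
 P_\Omega\le|G|^nq^{|S_0|}Q_{S_0}.
 \label{eq:comparison}
\end{equation}
Under $Q_{S_0}$, and given $(X_{S_0^c},Y_{S_0^c})$, the parties start in a
product state and interact only through the transcript. Their state remains a
product for every value of the transcript. Thus $(X_{S_0},K_A)$ and
$(Y_{S_0},K_B)$ are independent given $(T,X_{S_0^c},Y_{S_0^c})$.

Let $P$ be the real law of $(\Theta,\Theta',\Omega)$ and define
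$Q(\theta,\theta',\omega)=|G|^{-2n}Q_{S(\theta,\theta')}(\omega)$. By
\eqref{eq:comparison},
\begin{equation}
 P(\theta,\theta',\omega)\le P_\Omega(\omega)
 \le|G|^{3n}q^{|S(\theta,\theta')|}\,Q(\theta,\theta',\omega),
\end{equation}
so $D(P\|Q)\le s+3n\gamma$. Under $Q$, the pairs $(X_S,K_A)$ and $(Y_S,K_B)$ are
independent given $C$. A conditional mutual information is at most the relative
entropy to any law with the corresponding conditional independence. This proves
\eqref{eq:dependence}. The same argument with
$Q(\theta,\theta',\omega)=|G|^{-2n}Q_\emptyset(\omega)$ proves
\eqref{eq:residual}, because $(C,X_S,Y_S)$ is equivalent to
$(T,\Theta,\Theta',X,Y)$.
\end{proof}

\subsection{The loss of key}
\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Eve's data are classical, so the reference state in \eqref{eq:fidelity} may be
taken classical. By the Fuchs--van de Graaf inequality, the real law of the keys
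and Eve's data is within total variation distance $\eta$ of an ideal one. Put
$\zeta=\eta\log M+\log2$. Then
\begin{equation}
 H(K_A|K_B)\le\zeta,\qquad H(K_A|T\Theta Z^\Theta)\ge\log M-\zeta.
 \label{eq:key-entropies}
\end{equation}
The first bound is Fano's inequality. For the second, write the real and ideal
laws as mixtures with a common component of weight $1-\eta$, and let $H_0$ be
the conditional entropy of the key in that component. The real conditional
entropy is at least $(1-\eta)H_0$ by concavity. The ideal one equals $\log M$
and is at most $(1-\eta)H_0+\zeta$.

\emph{Restriction to $S$.}
Let $U=(Z^\Theta)_S$ and $V=(Z^{\Theta'})_S$. For $j\in S$, the points
$U_j,V_j$ are the corners $z^0,z^1$ in an order determined by $C$. Therefore
\begin{equation}
 U_j+V_j=X_j+Y_j=(\xi_j,\xi_j^3),
\end{equation}
and Lemma~\ref{lem:path} applies to both $(U,V)$ and $(X_S,Y_S)$. Given $C$,
each of these pairs determines the other.

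Revealing $\Theta'$ to Eve lowers the second entropy in
\eqref{eq:key-entropies} by at most $n\gamma$. Revealing $\xi_j$ for all
$j\notin S$ then lowers it by at most $nR_L-s$, and leaves her with exactly
$(C,U)$. The same argument applies with $\Theta$ and $\Theta'$ interchanged,
since they have the same joint law with $\Omega$. Consequently,
\begin{equation}
 H(K_A|CU)\ge k,\quad H(K_A|CV)\ge k,\qquad
 k:=\log M-\zeta-n\gamma-(nR_L-s).
 \label{eq:k}
\end{equation}
In particular, $H(K_A|C)\ge k$. Put $\beta=\zeta+3n\gamma$. Equations
\eqref{eq:residual} and \eqref{eq:key-entropies} give
\begin{equation}
 H(K_A|CUV)\le H(K_A|K_B)+I(K_A:K_B|CX_SY_S)\le\beta.
 \label{eq:determined}
\end{equation}
We now bound $h:=H(UV|C)=H(X_SY_S|C)$ from both sides. Since $3^4\le q$, the
last term in \eqref{eq:path} is at most $\frac54s$.

\emph{The two eavesdroppers.}
By \eqref{eq:k} and \eqref{eq:determined},
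\begin{equation}
 H(V|CU)\ge H(K_A|CU)-H(K_A|CUV)\ge k-\beta,
\end{equation}
and likewise $H(U|CV)\ge k-\beta$. Lemma~\ref{lem:path} with $W=C$ gives
$I(U:V|C)\ge2(k-\beta)-\frac54s$. Adding these three quantities yields
\begin{equation}
 h\ge4(k-\beta)-\tfrac54s.
 \label{eq:lower}
\end{equation}

\emph{Alice and Bob.}
Replacing $K_B$ by $K_A$ increases the left side of \eqref{eq:dependence} by at
most $H(K_A|K_B)$. Hence
\begin{equation}
 H(K_A|C)+I(X_S:Y_S|CK_A)=I(X_SK_A:Y_SK_A|C)\le s+\beta.
\end{equation}
Lemma~\ref{lem:path} for the pair $(X_S,Y_S)$, with $W=(C,K_A)$, now gives
\begin{align}
 h&\le H(K_A|C)+H(X_SY_S|CK_A)\notag\\
  &\le H(K_A|C)+2I(X_S:Y_S|CK_A)+\tfrac54s\notag\\
  &\le2(s+\beta)-H(K_A|C)+\tfrac54s
  \;\le\;\tfrac{13}4s+2\beta-k.
 \label{eq:upper}
\end{align}

Equations \eqref{eq:lower} and \eqref{eq:upper} imply
$k\le\frac9{10}s+\frac65\beta$. Substituting the definitions of $k$ and $\beta$,
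\begin{equation}
 \log M\le nR_L-\frac s{10}+\frac{11}5\zeta+\frac{23}5n\gamma.
\end{equation}
Together with \eqref{eq:s-large} and $\gamma\le6\log d$, this proves
\eqref{eq:finite}.
\end{proof}

\section{Achievability above capacity}\label{sec:achievability}
If Bob knows the label, he knows which coordinate of each of his points Eve
already has. Announcing that coordinate tells Eve nothing new and lets Alice
compute the other one.

\subsection{One feedback message}\label{sec:protocol}
\begin{proof}[Proof of Theorem~\ref{thm:achievability}]
Alice sends the state of Lemma~\ref{lem:all}(a) through the quantum parts. She
sends independent uniform points $X_j$ through the rectangle channels and keeps
a record of them. Bob measures the quantum outputs and obtains an estimate
$\widehat\Theta$ of the label string. For $j=(i,l)$, put
$\widehat c_j=c_l(\widehat\Theta_i)$. Bob announces $\widehat\Theta$ and the
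coordinates $Y_j[\widehat c_j]$. His key is
\begin{equation}
 K_B=\bigl(Y_j[1-\widehat c_j]\bigr)_j\in\F^{nL}.
\end{equation}
The sum $X_j[\widehat c_j]+Y_j[\widehat c_j]$ is $\xi_j$ if $\widehat c_j=0$ and
$\xi_j^3$ if $\widehat c_j=1$. In either case Alice recovers $\xi_j$, and hence
$Y_j$. Thus $K_A=K_B$ always, and $\log M=nR_L$.

The pair $(\Theta,\widehat\Theta)$ is independent of all the $X_j$ and $\xi_j$.
Condition on $\widehat\Theta=\Theta=\theta$. The announced coordinate
$Y_j[\widehat c_j]$ is then a coordinate of $Z^\theta_j$, so the transcript is a
function of Eve's output. Because the $X_j$ are uniform, $Z^\theta$ is
independent of the noise $(\xi_j)_j$. The $j$th key symbol is
$Z^\theta_j[1-\widehat c_j]$ plus a bijective function of $\xi_j$. The key is
therefore uniform and independent of everything Eve holds.

The event $\widehat\Theta=\Theta$ has probability $\mu_d^2=1-\varepsilon_d$. If
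$\sigma_{E^nT}$ is the law of Eve's data conditioned on this event, then
\begin{equation}
 \rho_{K_AK_BE^nT}\ge(1-\varepsilon_d)\,\kappa\otimes\sigma_{E^nT}.
 \label{eq:domination}
\end{equation}
Hence the squared fidelity is at least $1-\varepsilon_d$, and the trace distance
is at most $\varepsilon_d$.
\end{proof}

\subsection{One entangled pair and biased labels}\label{sec:ebit}
Let $\Phi_d$ be the standard maximally entangled vector of
$\mathbb C^d\otimes\mathbb C^d$, and define
\begin{equation}
 \Psi:g\mapsto(g\otimes I)\Phi_d,\qquad
 \Psi\in A_1\otimes(\mathbb C^d\otimes\mathbb C^d).
 \label{eq:Psi}
\end{equation}
The functions $g\mapsto\sqrt d\,\bra ag\ket b$ form an orthonormal basis of
$A_1$, so $\Psi$ is a maximally entangled unit vector.

\begin{proof}[Proof of Theorem~\ref{thm:ebit}]
For (a), Alice teleports the $d$-dimensional system of Lemma~\ref{lem:all}(b) to
Bob. The teleportation message is uniform and independent of the labels and the
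rectangles. Now $\widehat\Theta=\Theta$ with certainty, whatever the
distribution of the labels. The protocol of Section~\ref{sec:protocol} therefore
produces a perfect key.

For (b), Alice sends the $A_1$ part of $\Psi$ through $\W_\delta$, with fixed
inputs to the rectangle channels. The channel from $A_1$ to $B_1$ is
$(1-\delta)\overline\N+\delta\N_0$. Let $g_0\in G$ be traceless. Bob tests for
the span of $\ket I$ and $\ket{g_0}$ and announces the result. The test succeeds
with probability $2/|G|$. Alice's vectors $\Psi(I)$ and $\Psi(g_0)$ are
orthonormal, so success leaves a two-qubit state
\begin{equation}
 \frac{1+\delta}2\,\Phi^++\frac{1-\delta}2\,\Phi^-,
\end{equation}
where $\Phi^\pm$ are orthogonal Bell states. Hashing distills ebits at a
positive rate from any Bell-diagonal state of entropy below $\log2$ \cite{BDSW}.
It applies here because $\delta>0$.

Fix $\eta>0$. Since $\Phi_d$ is pure, some finite number $n_0$ of channel uses
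therefore produces a state within trace distance $\eta$ of the product of
$\Phi_d$ with a state of Eve's data. Run the protocol of part~(a) on $n$ further
uses. The result is within trace distance $\eta$ of an ideal key, and its rate
$nR_L/(n+n_0)$ tends to $R_L$. As $\eta$ was arbitrary,
$\Ptw(\W_\delta)\ge R_L$.
\end{proof}

\section{Key distillation from states}\label{sec:states}
Let $\rho_\delta$ be the state obtained from one use of $\W_\delta$ when Alice
sends the $A_1$ part of $\Psi$ and independent uniform points $X_j$. She keeps
the other part of $\Psi$ and a record of the points. Then
$\rho_\delta=(1-\delta)\rho_0+\delta\rho_1$.

\begin{proof}[Proof of Corollary~\ref{cor:states}]
One channel use produces one copy of $\rho_0$, so $K_D(\rho_0)\le\Ptw(\W_0)$
and Theorem~\ref{thm:converse} applies. It remains to reproduce the protocols of
Section~\ref{sec:achievability}. The classical inputs already have the right
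distribution, and the distillation step of Section~\ref{sec:ebit} already uses
$\Psi$. Only the input states of Lemma~\ref{lem:all} are missing.

Let $\phi\in A_1^{\otimes n}\otimes A'$ be either of these states. For
$w=(w_i,w'_i)_i\in G^{2n}$, define its translate by
\begin{equation}
 \phi_w(g_1,\ldots,g_n)=\phi(w_1g_1w'_1,\ldots,w_ng_nw'_n).
\end{equation}
By (C2), left and right translations together act irreducibly on $A_1$. The
average of the $A_1^{\otimes n}$ marginals of the $\phi_w$ is therefore
maximally mixed. Thus $|G|^{-n}\sum_w\phi_w\otimes\ket w$ and $\Psi^{\otimes n}$
purify the same state, and they are related by an isometry on Alice's systems.
This isometry commutes with the channel uses. Alice applies it, measures $w$ and
announces the result. The effect is that of having sent $\phi_w$ for a uniform
public $w$, independent of the labels and the rectangles.

The proof of Lemma~\ref{lem:all} is unchanged when $g_1\cdots g_n$ is replaced
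by $w_1g_1w'_1\cdots w_ng_nw'_n$. The rates and fidelities of
Theorems~\ref{thm:achievability} and~\ref{thm:ebit} are therefore achievable from
copies of $\rho_\delta$, with one more message from Alice. Choosing $d$ and $L$
as for Theorem~\ref{thm:main} proves the first two assertions. Choosing $d=2$
and $L$ large proves the last.
\end{proof}

\section{Conclusions}
The strong converse holds for every finite-dimensional wiretap channel as long
as Bob stays silent \cite{CHT}. We have shown that one public message from Bob
can break it, even at arbitrarily small prescribed error, and that it also fails
for key distillation from tripartite mixed states. In both settings the optimal
key rate is discontinuous and can be raised by a single ebit.

Two cases remain open here. The first is that in which Eve receives the entire
environment. Our channel $\W_0$ breaks entanglement, so it would yield no key
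against such an eavesdropper. The second is that of classical channels and
sources, where the interference used in Lemma~\ref{lem:all} is unavailable. It
would also be interesting to know whether a single finite-dimensional channel
can satisfy $\Ptw^\varepsilon>\Ptw$ for all $\varepsilon\in(0,1)$, since our
channel depends on $\varepsilon$.

\appendix
\section{A bound for arbitrary channels}\label{sec:general}
A standard repetition argument shows that the relative gap is at most linear in
the error.

\begin{proposition}\label{prop:general}
For every finite-dimensional wiretap channel $\W$ and $\varepsilon\in(0,1)$,
\begin{equation}
 \Ptw(\W)\ge(1-3\varepsilon)\Ptw^\varepsilon(\W).
\end{equation}
\end{proposition}
\begin{proof}
Take an $(n,M)$ protocol of squared fidelity at least $1-\varepsilon$, and put
$E'=E^nT$. Data processing for the fidelity gives
$\Pr\{K_A\ne K_B\}\le\varepsilon$. Hence
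$H(K_A|K_B)\le\varepsilon\log M+\log2$.

Purify $\rho_{K_AE'}$ with a system $P$. By Uhlmann's theorem, some channel from
$P$ to an $M$-dimensional system $\widehat K$ produces a state on
$K_A\widehat K$ whose overlap with a maximally entangled state is at least
$1-\varepsilon$. Twirling it into an isotropic state preserves this overlap and
cannot decrease $H(K_A|\widehat K)$. The isotropic state has maximally mixed
marginals and entropy at most $2\varepsilon\log M+\log2$. Duality and data
processing for the conditional entropy now give
\begin{equation}
 H(K_A|E')=-H(K_A|P)\ge-H(K_A|\widehat K)
 \ge(1-2\varepsilon)\log M-\log2.
\end{equation}
By the Devetak--Winter theorem \cite{DW}, independent repetitions of the
protocol yield key at rate $H(K_A|E')-H(K_A|K_B)$ per repetition, with vanishing
error. Thus $n\Ptw(\W)\ge(1-3\varepsilon)\log M-2\log2$. Divide by $n$ and let
$n\to\infty$.
\end{proof}

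\end{document}
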